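\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\Vol}{\mathrm{Vol}}

\begin{document}

\title{A Lyapunov Proof of the Bounds on Task-Space Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Task-space complexity counts the source tasks needed for zero-shot transfer to meet a performance tolerance on a whole family of tasks. Cho, Zhang, Du, Dong, and Wu bound it above and below by volume ratios. We give a simpler proof of their theorem, with the same hypotheses and constants. The volume of a neighborhood of the uncovered tasks is a Lyapunov function for source selection, and one decrease inequality replaces the classical passage through a maximal packing.
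\end{abstract}

\section{Introduction}\label{sec:introduction}
A controller tuned for one payload or one road surface often remains adequate for similar ones. A designer can therefore serve a continuum of operating conditions with a finite library, building controllers at a few \emph{source} tasks and applying them unchanged to the other \emph{target} tasks. Cho et al.~\cite{cho2026formalizing} call the least number of sources that keeps the performance loss within a given tolerance the \emph{task-space complexity}. Their main theorem~\cite[Theorem~1]{cho2026formalizing} places this number between two volume ratios, which are determined by local rates of performance loss.

Their proof of the upper bound follows the textbook route. It takes a separated set of maximum size, which exists because packings of a compact set have bounded size. It deduces from maximality that this set is a cover, and then counts its points with a family of disjoint balls.

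We follow the set of tasks that are \emph{not yet covered}. If any one of them is made a source, the volume of a neighborhood of this set falls by at least a fixed amount. A volume cannot become negative, so the selection stops after a bounded number of steps, and it stops only at a cover.

This note contributes the following:
\begin{enumerate}
    \item \textbf{A proof from one inequality.} Finiteness, feasibility, and the upper bound all follow from the decrease inequality \eqref{eq:decrease}, which compares two disjoint sets. The proof starts from the definitions and needs no extremal set, packing number, or auxiliary lemma.
    \item \textbf{Selection without separation.} The same inequality bounds the output of steepest descent. That output need not be a packing and can be far smaller than every separated cover.
\end{enumerate}
The original proof is already short, and the saving is correspondingly modest. It lies in the logic of the upper bound. The underlying fact about balls of half the radius is classical, and our lower bound is the union bound of~\cite{cho2026formalizing}, derived directly from the definitions.

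\section{Related Work}\label{sec:related-work}
\textbf{Coverings in Control and Reinforcement Learning.}
Modi et al.~\cite{modi2018markov} pool data within the balls of a cover of the context space, with a radius set by the smoothness of the model. Preiss and Sukhatme~\cite{preiss2021suboptimal} count the controllers needed to come within a constant factor of the optimal cost on every task. The framework and the theorem treated here are those of Cho et al.~\cite{cho2026formalizing}. We know of no other proof written for their theorem.

\textbf{Volume Bounds for Covering Numbers.}
The comparison of covers with separated sets is classical~\cite{kolmogorov1959entropy}. The simplest general proof of the volume bound that we know combines it with a count of disjoint balls~\cite[Section~4.2]{vershynin2018high}, and Ruzsa's covering lemma~\cite{ruzsa1999analog} is the same argument in a group. Building a net by repeatedly adding an uncovered point is also standard. We take from these arguments both that selection rule and the use of half radii.

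\textbf{Volume as a Measure of Progress.}
The closest argument to ours is due to Rolfes and Vallentin~\cite[Lemma~2.2]{rolfes2018covering}. They work in a compact metric space in which balls of equal radius have equal measure. They show that a greedy covering algorithm terminates because each step adds a fixed amount of measure to a union of shrunken balls. We measure an enlargement of the uncovered set, so no greedy maximizer is needed and the covering sets may have any shape. Deleting a ball together with its neighbors, while tracking the volume of the remaining union, also occurs in work on Rado's covering problem~\cite{rado2026kissing}, where the aim is a large disjoint subfamily. We have not seen \eqref{eq:decrease} used to prove the volume bound, but it is elementary and may be folklore.

\section{Preliminaries}\label{sec:prelim}
All notions in this section come from~\cite{cho2026formalizing}. Tasks are indexed by contexts $\theta\in\Theta\subset\mathbb R^d$. The number $J(\theta,\pi)$ is the performance of controller $\pi$ on task $\theta$, and the \emph{ensemble} $\Pi(\theta)$ contains the controllers that may be designed for source $\theta$. We write $B_t(\theta)$ for the closed Euclidean ball of radius $t$ about $\theta$, $B_1$ for the closed unit ball, $v_d$ for its volume, and $\oplus$ for Minkowski addition. A radius $r>0$ and a tolerance $\varepsilon>0$ are fixed.

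\begin{assumption}[Regularity]\label{assume:standing}
The set $\Theta$ is nonempty, compact, and without isolated points. For each $\theta\in\Theta$, the ensemble $\Pi(\theta)$ is nonempty, and the functions $J(\cdot,\pi)$, $\pi\in\Pi(\theta)$, have a common bound on $\Theta$ and a common Lipschitz constant on $B_r(\theta)\cap\Theta$.
\end{assumption}

\begin{definition}[Divergence and complexity]\label{def:complexity}
The \emph{signed divergence} and the \emph{tolerance set} of a source $\theta\in\Theta$ are
\begin{align*}
    D(\theta;\tilde\theta)&:=\sup_{\pi\in\Pi(\theta)}\bigl(J(\theta,\pi)-J(\tilde\theta,\pi)\bigr),\\
    S_\varepsilon(\theta)&:=\{\tilde\theta\in\Theta:\ D(\theta;\tilde\theta)\le\varepsilon\}.
\end{align*}
A \emph{cover} is a finite set of sources whose tolerance sets have union $\Theta$. The \emph{task-space complexity} $\Comp_\varepsilon$ is the least size of a cover, or $+\infty$ if there is none.
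\end{definition}

Note that $D(\theta;\theta)=0$. The divergence need not be symmetric or obey the triangle inequality.

\begin{definition}[Rates and localization]\label{def:rates}
With $\theta,\tilde\theta\in\Theta$ ranging over all pairs such that $0<\|\theta-\tilde\theta\|_2\le r$, put
\begin{equation*}
    L_{\max}:=\sup\frac{D(\theta;\tilde\theta)}{\|\theta-\tilde\theta\|_2},\qquad
    m_{\min}:=\inf\frac{D(\theta;\tilde\theta)}{\|\theta-\tilde\theta\|_2}.
\end{equation*}
A source $\theta$ is \emph{$(\varepsilon,r)$-localized} if $S_\varepsilon(\theta)\subseteq B_r(\theta)$.
\end{definition}

These are the constants $\sup_\theta L^r(\theta)$ and $\inf_\theta m^r(\theta)$ of~\cite{cho2026formalizing}, each written as a single extremum.

\section{Task-Space Complexity}\label{sec:complexity}
\subsection{Geometric Bounds}
We state the theorem of Cho et al.\ in full and prove it from the definitions.

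\begin{theorem}[Bounds of Cho et al.]\label{thm:bounds}
Under Assumption~\ref{assume:standing}, suppose that $L_{\max}<\infty$. Let $\rho:=\min\{r,\varepsilon/L_{\max}\}$ if $L_{\max}>0$, and $\rho:=r$ otherwise. Then
\begin{equation}\label{eq:upper}
    \Comp_\varepsilon\ \le\ \frac{\Vol\bigl(\Theta\oplus(\rho/2)B_1\bigr)}{v_d\,(\rho/2)^d}\ <\ \infty .
\end{equation}
Suppose further that $m_{\min}>0$ and that all sources are $(\varepsilon,r)$-localized, and let $R:=\min\{r,\varepsilon/m_{\min}\}$. Then
\begin{equation}\label{eq:lower}
    \Comp_\varepsilon\ \ge\ \frac{\Vol(\Theta)}{v_d\,R^d}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} For $U\subseteq\Theta$, let $V(U)$ be the volume of the bounded open set $U^+$ of points of $\mathbb R^d$ at distance less than $\rho/2$ from $U$. Put $v:=v_d(\rho/2)^d$.

Let $\theta\in U$. A target at distance $t\le\rho$ from $\theta$ has divergence at most $L_{\max}t\le\varepsilon$, so every point of $U\setminus S_\varepsilon(\theta)$ is farther than $\rho$ from $\theta$. Hence $(U\setminus S_\varepsilon(\theta))^+$ and the ball $\{\theta\}^+$ are disjoint subsets of $U^+$, and
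\begin{equation}\label{eq:decrease}
    V\bigl(U\setminus S_\varepsilon(\theta)\bigr)\ \le\ V(U)-v .
\end{equation}
Starting from $U=\Theta$, select any $\theta\in U$, delete $S_\varepsilon(\theta)$ from $U$, and repeat. Since $V\ge0$, the set $U$ is empty after at most $V(\Theta)/v$ selections. This gives \eqref{eq:upper}, as $\Theta^+\subseteq\Theta\oplus(\rho/2)B_1$.

\emph{Lower bound.} If $\tilde\theta\in S_\varepsilon(\theta)$ is at distance $t$ from $\theta$, then $t\le r$ by localization, so $m_{\min}t\le D(\theta;\tilde\theta)\le\varepsilon$ and thus $t\le R$. Therefore $\Theta$ lies in $\Comp_\varepsilon$ balls of radius $R$, which gives \eqref{eq:lower}.
\end{IEEEproof}

\begin{remark}[Comparison with the packing proof]\label{rem:comparison}
The packing proof needs an extremal separated set to exist, to be a cover, and to be small. Here these three steps reduce to \eqref{eq:decrease}. The sequential form of the packing proof also avoids the extremal set, but it must maintain the pairwise separation of all the sources selected so far. The proof above keeps no record of earlier sources and compares only $U$ with its successor. Unrolling its iteration does recover the classical disjoint balls, but separation is a by-product of the rule $\theta\in U$ and is not needed for the count, as Section~\ref{subsec:descent} shows.
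\end{remark}

The theorem contains the classical volume bounds for covering numbers, so every proof of it must also establish those. The next example shows this, and shows that neither constant can be improved.

\begin{example}[Sharpness]\label{ex:sharp}
Take $r=\varepsilon$ and $\Pi(\theta)=\{\pi_\theta\}$ with $J(\tilde\theta,\pi_\theta)=-\|\tilde\theta-\theta\|_2$. Then $D$ is the Euclidean distance, all sources are localized, and $\rho=R=\varepsilon$. The complexity is the least number of $\varepsilon$-balls centered in $\Theta$ that cover $\Theta$. Now let $\Theta$ consist of $k$ closed balls of radius $\eta\in(0,\varepsilon]$ whose centers are more than $4\varepsilon$ apart. Each ball needs exactly one source, so $\Comp_\varepsilon=k$, while Theorem~\ref{thm:bounds} reads
\begin{equation*}
    k(\eta/\varepsilon)^d\ \le\ \Comp_\varepsilon\ \le\ k(1+2\eta/\varepsilon)^d .
\end{equation*}
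The lower bound is attained at $\eta=\varepsilon$, and the upper bound tends to $k$ as $\eta\downarrow0$.
\end{example}

\subsection{Source Selection by Descent}\label{subsec:descent}
The count used only the decrease of $V$. It therefore applies to rules that may select sources close together, or sources that are already covered.

\begin{corollary}[Descent guarantee]\label{cor:descent}
Assume the hypotheses of \eqref{eq:upper}, and let $U$ denote the set of uncovered contexts. While $U\ne\emptyset$, some source lowers $V(U)$ by at least $v$. Every rule that always selects such a source returns a cover whose size is at most the bound in \eqref{eq:upper}.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:decrease}, any $\theta\in U$ qualifies. After $n$ selections, $0\le V(U)\le V(\Theta)-nv$, so $n\le V(\Theta)/v$.
\end{IEEEproof}

One such rule is \emph{steepest descent}, which selects the candidate that lowers $V$ the most. At each step, the candidates may form any set that contains an uncovered context and on which the best decrease is attained, such as a finite list. This rule differs from the greedy algorithm of~\cite{cho2026formalizing}, which maximizes the number of newly covered grid points.

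\begin{example}[A cover that is not a packing]\label{ex:descent}
Let $\Theta=[-1,1]$, $r=\varepsilon\le1/4$, and $a=\varepsilon/4$. Use the controllers of Example~\ref{ex:sharp}, except that $J(\tilde\theta,\pi_{\pm a})=\pm\tilde\theta-a$. Then $L_{\max}=1$, $\rho=\varepsilon$, and
\begin{equation*}
    S_\varepsilon(-a)=[-1,3\varepsilon/4],\qquad S_\varepsilon(a)=[-3\varepsilon/4,1].
\end{equation*}
Selecting one of $\pm a$ lowers $V$ by $1+3\varepsilon/4$, and then selecting the other lowers it by $1+\varepsilon/4$, to zero. Any other source covers an interval of length at most $2\varepsilon$, so it lowers $V$ by at most $3\varepsilon<1$. Steepest descent over $\Theta$ therefore returns the two sources $\pm a$, which are only $\rho/2$ apart. A cover with pairwise distances at least $\rho$ contains at most one of them. Its other members must cover a length of at least $1-3\varepsilon/4$, so it has more than $1/(2\varepsilon)$ sources.
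\end{example}

\section{Conclusion}\label{sec:conclusion}
We proved the bounds of Cho et al.\ on task-space complexity directly from the definitions. The upper bound is a finite-time convergence estimate for a Lyapunov function of the uncovered set, and the lower bound is a union bound. The same estimate applies to selection rules whose sources are not separated.

A question for future work is whether this Lyapunov function can be estimated from performance data accurately enough to guide source selection in practice.

\end{document}
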